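# On k-Anonymity of Random Data: An Elementary Proof of the Dimensionality Curse

Claude

*Autonomous unpublished manuscript*

## Abstract

Personal records are often protected by merging them into groups of at least $k$ indistinguishable entities. The information lost in a group can be measured by the ratio of its diameter to that of the database. A theorem of Aggarwal states that, for a fixed number of uniformly distributed records, the expected ratio tends to 1 with increasing dimensionality. The known arguments pass through limit theorems of probability. In this paper, we obtain the result from one chain of inequalities and one variance estimate. Consider $N$ records whose $d$ attributes are all drawn independently from a distribution on $[0,1]$ with variance $\sigma^2>0$. We show that any group of at least two records, however it is chosen, has expected loss at least $1-N/(\sigma\sqrt d)$. The same proof covers the setting of the original derivation, in which one member of the group is placed at the origin and the other records are uniform.

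## 1 Introduction

An organization which releases personal data must hide the identities of individuals while keeping the data useful for mining. In the $k$-anonymity model [11] and the related condensation model [3], each record is hidden in a group of at least $k$ records. Such methods work well when the members of a group are close to one another. Aggarwal [1, Theorem 1] showed that this closeness disappears for a fixed number of uniform records in high dimensionality. If $M(\cdot)$ denotes the Euclidean diameter, $\mathcal D$ the database and $S$ an anonymizing group, the theorem states that

$$\lim_{d\to\infty}E[M(S)/M(\mathcal D)]=1 .$$

Two approaches to this statement are available in the literature:

- In the *central limit approach* of [1], which follows [2], one record is placed at the origin. The central limit theorem and Slutsky's theorem control the gap between its distances to two other records. The estimate is extended to $N$ records and then converted into a ratio. Finally, $M(\mathcal D)$ is approximated by the largest distance from the origin.

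- In the *large numbers approach*, each normalized distance is shown to converge, by the law of large numbers or Chebyshev's inequality. Slutsky's theorem carries the convergence through the minimum, the maximum and their quotient. This is the argument of Beyer et al. [4] for distances to a query point; see also [5, 9], and [8] for all pairwise distances. Applying it to pairs of records, and then using the bounded convergence theorem, gives the limit above. This is the simplest earlier route known to us.

The second approach is short to describe, because the theorems it quotes do the work. We will see that only the variance estimate underlying it is needed. For *every* outcome of the data, one minus the loss is bounded by a linear function of the largest deviation of a squared distance from its mean. We can therefore take expectations immediately. The proof uses no limit theorem, tail probability or convergence of random variables. It also gives an explicit bound in each dimensionality, and does not approximate $M(\mathcal D)$.

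The closest earlier step is due to Giannella [7, Section 2]. He bounds the ratio of extreme distances on the event that all deviations are below a fixed tolerance, and estimates the probability of that event by Hoeffding's inequality. Our Lemma 1 is a linear form of this comparison, with the actual deviation in place of the tolerance. Bounding a maximum by a sum, as in Lemma 2, is a standard device. Thus, our contribution is the shortened argument; the concentration of distances itself is well known.

The remaining sections are arranged in the following way. Section 2 gives the model and the complete proof. Section 3, which the proof does not need, examines the assumptions on the origin and on the database size. Section 4 summarizes the results.

## 2 The Privacy Model

As in [1], we treat every attribute as a quasi-identifier and take the records to lie in the unit cube. Let $2\le k\le N$. A *group* is a set of at least $k$ of the $N$ records. It may be selected by any algorithm with full knowledge of the data. Table 1 collects the notation.

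| Notation | Definition |
|---|---|
| $d$ | Number of attributes |
| $\mathcal D$ | Database of records $X_1,\dots,X_N\in[0,1]^d$ |
| $\mathcal F$, $\sigma^2$ | Distribution of an attribute on $[0,1]$, and its variance |
| $M(S)$ | Largest Euclidean distance between two records of $S$ |
| $Z_{ab}$ | Squared Euclidean distance between $X_a$ and $X_b$ |
| $m$ | $\max_{a<b}E[Z_{ab}]$ |
| $\Delta$ | $\max_{a<b}\lvert Z_{ab}-E[Z_{ab}]\rvert$ |

Table 1: Notations and Definitions

**Definition 1** (from [1]) *The relative condensation loss of a group $S$ is $\mathcal L(S)=M(S)/M(\mathcal D)$.*

If all records coincide, we set $\mathcal L(S)=1$. Thus we always have $0\le\mathcal L(S)\le1$ and $M(S)=\mathcal L(S)\,M(\mathcal D)$.

The theorem in [1] is stated for any group, and is derived for a group containing a record at the origin. In order to cover both the statement and its derivation, we treat two models together:

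- In the *independent model*, all $Nd$ coordinates are drawn independently from $\mathcal F$, where $\sigma>0$, and every group is allowed. Each pair has $E[Z_{ab}]=2\sigma^2d=m$. Uniform data is the case $\sigma^2=1/12$.

- In the *anchored model*, $X_1$ is the origin, all other coordinates are independent and uniform on $[0,1]$, and the allowed groups are those containing $X_1$. Here $\sigma^2=1/12$. Pairs containing $X_1$ have $E[Z_{ab}]=d/3=m$, and the other pairs have $E[Z_{ab}]=d/6$.

In both models, $m\ge2\sigma^2d$, and every allowed group contains a pair with $E[Z_{ab}]=m$. We first remove the random denominator from the loss.

**Lemma 1** *In either model, for every outcome of the data and every allowed group $S$, we have $\mathcal L(S)\ge1-2\Delta/m$.*

**Proof:** Some pair in $S$ has squared distance at least $m-\Delta$, and no pair in $\mathcal D$ has squared distance above $m+\Delta$. Since $0\le\mathcal L(S)\le1$, we get:

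$$m-\Delta\;\le\;M(S)^2\;=\;\mathcal L(S)^2M(\mathcal D)^2\;\le\;\mathcal L(S)^2(m+\Delta)\;\le\;\mathcal L(S)\,m+\Delta. \tag{1}$$

Subtract $\Delta$ and divide by $m$. ∎

Next, we bound the average size of $\Delta$. No independence between different pairs is required.

**Lemma 2** *In either model, we have $E[\Delta]\le N\sqrt{m/2}$.*

**Proof:** Each $Z_{ab}$ is a sum of $d$ independent terms in $[0,1]$, one for each attribute. Such a term $Y$ satisfies $var[Y]\le E[Y^2]\le E[Y]$. Adding over the attributes gives $var[Z_{ab}]\le E[Z_{ab}]\le m$. Since the largest squared deviation is at most the sum of all of them, we get:

$$E[\Delta]^2\;\le\;E[\Delta^2]\;\le\;\sum_{a<b}var[Z_{ab}]\;\le\;N^2m/2. \tag{2}$$

∎

The main result now follows.

**Theorem 1** *In either model, let $S$ be any allowed group of at least $k\ge2$ records, possibly depending on the data. Then:*

$$1-\frac{N}{\sigma\sqrt d}\;\le\;E\left[\frac{M(S)}{M(\mathcal D)}\right]\;\le\;1. \tag{3}$$

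*In particular, for fixed $N$ and $\mathcal F$, we have $\lim_{d\to\infty}E[M(S)/M(\mathcal D)]=1$.*

**Proof:** By Lemmas 1 and 2, $\;0\le 1-E[\mathcal L(S)]\le2E[\Delta]/m\le N\sqrt{2/m}\le N/(\sigma\sqrt d)$. ∎

We note that $S$ may be taken to be the allowed group of smallest loss, so that no clustering method can avoid the bound.

The ratio analyzed in [1, Corollary 4] is also covered. In the anchored model, let $q_d$ and $r_d$ be the distances from the origin to the nearest and farthest of the other records, and let $S$ consist of the origin and the nearest one. Since $r_d\le M(\mathcal D)$, we have $\mathcal L(S)\le q_d/r_d\le1$. Hence $E[q_d/r_d]\to1$ for fixed $N$.

## 3 Analysis of the Assumptions

In this section, we examine the two restrictions in Theorem 1. The first is that a group in the anchored model must contain the origin. This cannot be dropped, because a corner of the cube is not a typical record.

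**Observation 1** *For anchored data with fixed $N\ge3$, the set $S=\{X_2,X_3\}$ satisfies $\limsup_{d\to\infty}E[\mathcal L(S)]\le1/\sqrt2$.*

**Proof:** We have $m\le Z_{12}+\Delta\le M(\mathcal D)^2+\Delta$. Multiplying by $\mathcal L(S)^2$ gives $m\,\mathcal L(S)^2\le Z_{23}+\Delta$. Since $E[Z_{23}]=m/2$, we get $E[\mathcal L(S)]^2\le E[\mathcal L(S)^2]\le1/2+E[\Delta]/m$. The last term tends to zero by Lemma 2. ∎

The second restriction, which is shared with [1], is that $N$ is fixed in the limit. For nearest neighbor queries, concentration is known to persist for subexponentially many records [7, 10], and sufficiently fast exponential growth destroys it [7]. Lemma 1 gives the corresponding positive result for anonymization, once (2) is replaced by the standard exponential bound on a maximum [6, Section 2.5].

**Lemma 3** *In either model, every allowed group $S$ satisfies $E[\mathcal L(S)]\ge1-4\sqrt{\ln N}/(\sigma\sqrt d)$.*

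**Proof:** Put $\lambda=\sqrt{2\ln N/m}$. Since $m\ge2\sigma^2d$, it suffices to show that $E[\mathcal L(S)]\ge1-4\lambda$, and we may assume that $\lambda\le1$. We have $e^x\le1+x+x^2$ for $|x|\le1$. Therefore, each term $Y$ of $Z_{ab}$ satisfies:

$$E\big[e^{\pm\lambda(Y-E[Y])}\big]\le1+\lambda^2var[Y]\le e^{\lambda^2var[Y]}. \tag{4}$$

Multiplying over the attributes gives $E[e^{\pm\lambda(Z_{ab}-E[Z_{ab}])}]\le e^{\lambda^2m}$. By Jensen's inequality, and by summing over all pairs and both signs, we get:

$$e^{\lambda E[\Delta]}\le E[e^{\lambda\Delta}]\le N^2e^{\lambda^2m}=e^{2\lambda^2m}. \tag{5}$$

Thus $E[\Delta]\le2\lambda m$, and Lemma 1 completes the proof. ∎

For 2-anonymity of uniform data, this gives the exact range of database sizes in which the limit holds.

**Theorem 2** *In the independent model with uniform attributes and $N=N(d)\ge2$, let $S$ be a closest pair of records. Then $E[\mathcal L(S)]\to1$ if and only if $(\ln N)/d\to0$.*

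**Proof:** Sufficiency follows from Lemma 3. For necessity, let $t=\min\{d,\lceil\log_2N\rceil-1\}$, and divide each of the first $t$ attributes into two equal ranges. This creates $2^t<N$ grid cells, so that two records share a cell. Choose the first such pair in index order, and let $Z$ be its squared distance.

The choice depends only on the cells of the records. Given these cells, the records are independent and uniform within them. Since $m=d/6$, we have:

$$E[Z]=t/24+(d-t)/6=m-t/8. \tag{6}$$

Multiplying $m\le M(\mathcal D)^2+|Z_{12}-m|$ by $\mathcal L(S)^2$, and using $M(S)^2\le Z$, gives $m\,\mathcal L(S)^2\le Z+|Z_{12}-m|$. We also have $E[|Z_{12}-m|]\le\sqrt{var[Z_{12}]}\le\sqrt m$. Therefore:

$$E[\mathcal L(S)]^2\le E[\mathcal L(S)^2]\le1-\frac{3t}{4d}+\sqrt{\frac6d}. \tag{7}$$

If $E[\mathcal L(S)]\to1$, then (7) forces $t/d\to0$, and hence $(\ln N)/d\to0$. ∎

## 4 Conclusions and Summary

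This paper gives an elementary proof of Aggarwal's theorem on the information loss of $k$-anonymity. The whole argument consists of inequalities (1) and (2). It applies to groups chosen after seeing the data, uses the true diameter of the database, and yields an explicit rate of convergence. With an exponential moment in place of the variance, it extends to subexponentially many records, which is the exact range for 2-anonymity of uniform data. Like the theoretical analysis in [1], these results concern independent, bounded attributes. They make no claim about the correlated data sets studied experimentally there.

## References

[1] C. C. Aggarwal. On k-Anonymity and the Curse of Dimensionality. *Proceedings of the VLDB Conference*, pp. 901–909, 2005.

[2] C. C. Aggarwal, A. Hinneburg, D. A. Keim. On the Surprising Behavior of Distance Metrics in High Dimensional Space. *Proceedings of the ICDT Conference*, pp. 420–434, 2001.

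[3] C. C. Aggarwal, P. S. Yu. A Condensation Approach to Privacy Preserving Data Mining. *Proceedings of the EDBT Conference*, pp. 183–199, 2004.

[4] K. Beyer, J. Goldstein, R. Ramakrishnan, U. Shaft. When Is "Nearest Neighbor" Meaningful? *Proceedings of the ICDT Conference*, pp. 217–235, 1999.

[5] G. Biau, D. M. Mason. High-Dimensional p-Norms. arXiv:1311.0587, 2013.

[6] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence.* Oxford University Press, 2013.

[7] C. Giannella. New Instability Results for High Dimensional Nearest Neighbor Search. arXiv:0906.0684, 2009.

[8] P. Hall, J. S. Marron, A. Neeman. Geometric Representation of High Dimension, Low Sample Size Data. *Journal of the Royal Statistical Society, Series B*, 67(3), pp. 427–444, 2005.

[9] D. Peng, Z. Gui, H. Wu. Interpreting the Curse of Dimensionality from Distance Concentration and Manifold Effect. arXiv:2401.00422, 2024.

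[10] V. Pestov. On the Geometry of Similarity Search: Dimensionality Curse and Concentration of Measure. *Information Processing Letters*, 73(1–2), pp. 47–51, 2000.

[11] P. Samarati, L. Sweeney. Protecting Privacy when Disclosing Information: k-Anonymity and its Enforcement Through Generalization and Suppression. *Proceedings of the IEEE Symposium on Research in Security and Privacy*, 1998.
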